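# MODEL SELECTION IN VALIDATION SAMPLING WITH MANY SURROGATES: OPTIMAL RATES AND AN EXACT GAUSSIAN THRESHOLD

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study exact selection of $s$ out of $p$ covariates from $n$ validated and $N$ non-validated subjects, when both $p$ and the number $q$ of surrogates may exceed $n$. The surrogates are nondifferential and informative, but their relation to the covariates need not be sparse. For sub-Gaussian data with bounded sparse eigenvalues, we give a signal strength at which a polynomial-time procedure selects the true model. If $q\gtrsim s\log p$, no procedure improves on it by more than a constant factor. With coefficients of comparable size and ample non-validation data, of order $\sqrt{qs\log p}$ validated subjects then suffice at any noise level. We also find the exact threshold in a Gaussian model with standardized uncorrelated surrogates, nearly uncorrelated covariates of common reliability, small enough $s$, and $n\lesssim q\ll N$. It equals $(\sqrt{2\log p}+\sqrt{2\log s})/\sqrt{\mathcal I^*}$, where $\mathcal I^*$ is an explicit functional of the Marchenko–Pastur law. The procedures are tuned using the constants that define these models.

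*Key words and phrases:* Marchenko–Pastur law, measurement error, minimax lower bound, support recovery, validation sampling.

## 1. Introduction

Many studies record inexpensive proxies for every subject and measure the variables of real interest for only a few. The proxies can be numerous. A spectrum, a genotype panel or an encoded medical record may have thousands of coordinates, while laboratory assays or chart reviews are available for a few hundred people. The investigator wants to know which of the true covariates affect the response, and how many subjects must be validated to find out.

Leng and Leung (2011) introduced variable selection for this design. Their asymptotic likelihood-based LASSO (ALL) penalizes a quadratic form centered at the estimator of Chen and Chen (2000), and is selection consistent in fixed dimension. In their simulations, the non-validation data improved selection when the response was noisy, and made little difference otherwise. They observed that the effective sample size exceeds the validation size $n$, and they left the high-dimensional problem open.

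The obstacle is the $q\times p$ calibration matrix that links the $q$ surrogates to the $p$ covariates. ALL and regression calibration (Rosner, Willett and Spiegelman (1989)) need $q<n$. Corrected versions of the LASSO (Loh and Wainwright (2012); Datta and Zou (2017)) need an error model of known form. Regularized two-stage regression (Lin, Feng and Li (2015)) needs a sparse calibration matrix. When the matrix is dense and $q\gg n$, the validation sample reveals almost none of it.

We show that selection is possible without learning this matrix, and we determine the cost. Suppose the surrogates are nondifferential, the response has scale $\sigma$, and the coefficient vector has length at most $b\le\sigma$. With $N$ non-validated subjects, put

$$\mathcal I=\frac n{\sigma^2}+\frac1{h\,(\sigma^2/N+b^2/n)},\qquad h=1+\frac qn. \tag{1.1}$$

Under sub-Gaussian and sparse eigenvalue conditions, $s$ active covariates are selected exactly, in polynomial time, once their coefficients exceed a multiple of $\sqrt{\log p/\mathcal I}$. When $q\gtrsim s\log p$, this order is necessary. Thus $\sigma^2\mathcal I$ is the effective sample size. It greatly exceeds $n$ only for a noisy response, which agrees with the simulations just mentioned.

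Our main result replaces this order of magnitude by an exact constant. It holds in a sufficiently sparse Gaussian model with nearly uncorrelated covariates and $n\lesssim q\ll N$. Above the threshold, a one-step procedure succeeds with probability tending to one. Below it, the worst-case error probability of every procedure tends to one.

Section 2 describes the model and related work, and Section 3 the procedures. The theorems are in Section 4. Section 5 evaluates the threshold, and Section 6 concludes. The proofs are in the Appendix.

## 2. Background

### 2.1. The sampling model

Subjects are independent copies of a centered vector $(y,x,\tilde y,w)$. Here $x\in\mathbb R^p$ holds the true covariates, $w\in\mathbb R^q$ holds their surrogates, and $\tilde y$ is a surrogate response, possibly $y$ itself. Everything is observed on the validation sample $V$, of size $n$. Only $(\tilde y,w)$ is observed on the non-validation sample $\bar V$, of size $N$. Let $B=E(wx')$.

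Fix $K\ge3$. Throughout, $3\le s\le p/2$ and $sa^2\le b^2\le\sigma^2$. A vector in $\mathbb R^p$ is called *sparse* if it has at most $K_0s$ nonzero entries, where $K_0$ depends only on $K$ and is specified in the Appendix. We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_{\psi_2}$ for the sub-Gaussian norm. For a matrix $H$, $\|H\|_*$ is the largest norm of a principal submatrix of order at most $K_0s$.

Let $\mathcal P(a)$ be the set of distributions that satisfy the following conditions for some $\beta^0$, whose support is denoted by $\mathcal A$.

**(C1)** $E\{x(y-x'\beta^0)\}=0$ and $E\{w(\tilde y-x'\beta^0)\}=0$.

**(C2)** For all unit $u\in\mathbb R^q$ and all sparse unit $v$, we have $\|w'u\|_{\psi_2}\le K$, $\|x'v\|_{\psi_2}\le K$ and $\|Bv\|\ge1/K$. Also $\|y\|_{\psi_2},\|\tilde y\|_{\psi_2}\le K\sigma$.

**(C3)** $|\mathcal A|\le s$, $\|\beta^0\|\le b$, and $|\beta^0_j|\ge a$ for $j\in\mathcal A$.

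The second part of (C1) is the moment form of nondifferential error. The Chen–Chen estimator does not require it, but it holds in the first simulation study of Leng and Leung (2011). The errors may be nonlinear, heteroscedastic and dependent across coordinates. No irrepresentable condition is imposed.

For the exact threshold we use a Gaussian class $\mathcal G(a)$. Fix a reliability $\rho\in(0,1)$ and take $K=3/\sqrt\rho$. In this class (C3) holds and

$$x=B'w+u,\qquad \tilde y=y=x'\beta^0+\epsilon, \tag{2.1}$$

where $w\sim N(0,I_q)$, $u\sim N(0,U)$ and $\epsilon\sim N(0,\sigma^2)$ are independent. The matrices $B$ and $U$ are unknown, subject only to

$$\|B'B-\rho I\|_*\le\mu,\qquad \|U-(1-\rho)I\|_*\le\mu .$$

These restrictions say nothing about which surrogates measure which covariate. For small $\mu$, $\mathcal G(a)\subset\mathcal P(a)$.

### 2.2. Surrogates as instruments

By (C1), the surrogates are instruments for $x$, and we use the split-sample construction of Angrist and Krueger (1995). The scale $\sqrt q$ is familiar from work on many weak instruments with few regressors (Chao and Swanson (2005); Mikusheva and Sun (2022)), and from estimation of explained variance (Kong and Valiant (2018)).

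The closest work is Schur et al. (2026). They combine cross-fold moments with an $\ell_1$ penalty in two-sample instrumental regression, and prove consistency when $q$ is proportional to the sample size and $p$ is fixed. We allow $p\gg n$ and $q\gg n$, let the coefficients shrink to the smallest selectable size, and prove converses.

Gaussian priors on a dense nuisance parameter, and the spectral weights they lead to, appear in Chamberlain and Imbens (2004), Dicker (2016), and Janson, Barber and Candès (2017). The factor $\sqrt{2\log p}+\sqrt{2\log s}$ is known from the Gaussian sequence model (Butucea et al. (2018)). Our contribution is to identify the information that goes with it under validation sampling, and to prove that it is attainable and cannot be exceeded.

## 3. The Selection Procedures

### 3.1. A procedure for general designs

Split $V$ into four equal parts $V_0,\dots,V_3$; we ignore rounding. There are two cases.

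- If the second term of (1.1) is the larger, let $\hat B$ be the average of $wx'$ over $V_0$. Put $z=\hat B'w$, and let $\hat c$ be the average of $z\tilde y$ over $\bar V$.
- Otherwise put $z=x$, and let $\hat c$ be the average of $xy$ over $V_0$.

For $S\subset V$, let $J_S$ be the average of $zx'$ over $S$. We apply coordinatewise the firm thresholding rule of Gao and Bruce (1997),

$$\tau_\lambda(t)=\mathrm{sgn}(t)\min\{|t|,\ \ell(|t|-\lambda)_+\}.$$

The constants $\ell>1$, $\eta>0$ and $\chi<1$ depend only on $K$, as do all constants written $c$ or $C$ until further notice. Set $\lambda=C\sqrt{\log p/\mathcal I}$.

*Step 1.* Start at zero and iterate

$$\beta_{t+1}=\tau_{\lambda_t}\{\beta_t+\eta(\hat c-J_{V_1}\beta_t)\},\qquad \lambda_t=\max\Big\{\lambda,\ b\Big(\frac{1+\chi}2\Big)^t\Big\}.$$

After $\lceil C\log(b^2\mathcal I)\rceil$ iterations, call the result $\bar\beta$.

*Step 2.* Split $V_3$ into $t_2=\lceil C\log s\rceil$ equal batches $V_{3,t}$. Restart at $\bar\beta$ and iterate, for $t=0,\dots,t_2-1$,

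$$\beta_{t+1}=\tau_\lambda\{\beta_t+\eta(\hat c-J_{V_2}\bar\beta)-\eta J_{V_{3,t}}(\beta_t-\bar\beta)\}.$$

Call the result $\hat\beta$.

Step 1 follows a decreasing path of penalties, as in Wang, Liu and Zhang (2014). Step 2 borrows the variance reduction device of Johnson and Zhang (2013). Its fresh batches let us control every coordinate of the error under a correlated design.

### 3.2. A one-step procedure for the Gaussian model

Put $\kappa=q/n$ and $\nu=q\sigma^2/(Nb^2)$. For $d\ge0$, write $D=1-\rho+\rho d$ and

$$\varphi(d;\zeta,\theta)=\Big(\frac\zeta D-\theta\Big)^2+\frac{\rho^2d\,(1-\zeta/D)^2}{\nu D+\rho(1-\rho)}. \tag{3.1}$$

Compute $\bar\beta$ by Step 1 from a fraction $\pi=(s\mu^2)^{1/4}$ of each sample. Let $W$, $X$ and $\mathbf y$ hold the remaining validated data. Let $\hat\gamma$ be the least squares coefficient of $\tilde y$ on $w$ in the remaining non-validated data.

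Let $G=WW'/q$ have eigenvalues $d_l$, and put $\mathbf D=(1-\rho)I+\rho G$. Choose $(\zeta,\theta)$ to minimize $\sum_l\varphi(d_l;\zeta,\theta)$, and define

$$\psi=(\zeta\mathbf D^{-1}-\theta I)\mathbf D^{-1}X\bar\beta+\rho(I-\zeta\mathbf D^{-1})\{\nu\mathbf D+\rho(1-\rho)I\}^{-1}(W\hat\gamma-\rho G\mathbf D^{-1}X\bar\beta).$$

The one-step estimator is

$$\check\beta=\bar\beta+\frac1{\hat{\mathcal I}}X'\Big(\frac\psi{b^2}+\frac{\mathbf y-X\bar\beta}{\sigma^2}\Big),\qquad \hat{\mathcal I}=\frac{\sum_l\varphi(d_l;\zeta,\theta)}{b^2}+\frac{\mathrm{tr}\,\mathbf D}{\sigma^2}. \tag{3.2}$$

The two normal equations for $(\zeta,\theta)$ remove the biases caused by the unknown vectors $B'B\bar\beta$ and $U\bar\beta$.

## 4. Theoretical Properties

The first two theorems hold in finite samples.

**Theorem 1.** (Estimation and selection) *Let the distribution belong to $\mathcal P(a)$. Each of the following holds with probability at least $1-C/p$.*

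(a) *If $s\log p\le c\,b^2\mathcal I$, then $\|\bar\beta-\beta^0\|^2\le Cs\log p/\mathcal I$. Here $a$ may be zero.*

(b) *If $a^2\ge C\log p/\mathcal I$, then $\hat\beta$ has support $\mathcal A$, and $\|\hat\beta-\beta^0\|_\infty\le\lambda$.*

**Theorem 2.** (Necessity) *Suppose $p\ge C$, $q\ge Cs\log p$ and $0<a^2\le c\log p/\mathcal I$. Then every selection rule $\hat{\mathcal A}$ satisfies $\sup_{\mathcal P(a)}\Pr(\hat{\mathcal A}\ne\mathcal A)\ge1/2$.*

**Corollary 1.** (Validation sample size) *Suppose $p\ge C$, $q\ge Cs\log p$, $b^2=2sa^2$ and $N\ge n\sigma^2/b^2$. Up to constant factors, the validation size that is necessary and sufficient for exact selection over $\mathcal P(a)$ is*

$$\min\Big\{\frac{\sigma^2}{b^2}\,s\log p,\ \ \sqrt{qs\log p}\Big\}.$$

Indeed, $a^2\mathcal I$ is then of order $\{nb^2/\sigma^2+n^2/(n+q)\}/s$.

**Remark 1.** At the second of these sizes, imputing the covariates can be hopeless. In (2.1), draw the column of $B$ for an inactive covariate from $N(0,\rho I_q/q)$, independently of the other columns. The data involve only $n$ of its $q$ directions. No fitted predictor therefore explains, on average, more than $\rho n/q$ of that covariate's variance.

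Now let $F_\kappa$ be the Marchenko–Pastur law with mean 1 and variance $1/\kappa$. It has mass $(1-\kappa)_+$ at zero, and density $\kappa\sqrt{(d_+-d)(d-d_-)}/(2\pi d)$ between $d_\pm=(1\pm\kappa^{-1/2})^2$; in this density only, $\pi$ is the usual constant. Define

$$\Phi(\kappa,\nu)=\min_{\zeta,\theta}\int\varphi(d;\zeta,\theta)\,dF_\kappa,\qquad \mathcal I^*=\frac n{\sigma^2}+\frac n{b^2}\Phi(\kappa,\nu),$$

and

$$a^*=\frac{\sqrt{2\log p}+\sqrt{2\log s}}{\sqrt{\mathcal I^*}}.$$

**Theorem 3.** (Exact threshold) *Fix $\rho,\varepsilon\in(0,1)$. Let $n,p\to\infty$, with the other parameters varying so that*

$$\liminf q/n>0,\qquad N/q\to\infty,\qquad s\mu^2\to0,\qquad \frac{s\log p}{b^2\mathcal I^*}=o(\mu^2).$$

(a) *If $a\ge(1+\varepsilon)a^*$, the rule $\hat{\mathcal A}=\{j:|\check\beta_j|>(1+\varepsilon/2)\sqrt{2\log p/\mathcal I^*}\}$ satisfies $\sup_{\mathcal G(a)}\Pr(\hat{\mathcal A}\ne\mathcal A)\to0$.*

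(b) *If $a\le(1-\varepsilon)a^*$, then $\inf_{\hat{\mathcal A}}\sup_{\mathcal G(a)}\Pr(\hat{\mathcal A}\ne\mathcal A)\to1$, where the infimum is over all rules.*

A suitable sequence $\mu$ exists exactly when $s^2\log p=o(b^2\mathcal I^*)$. The ratio $q/n$ may diverge. The excluded case $N=O(q)$ has $\mathcal I\asymp n/\sigma^2$, so there the non-validation data change at most a constant in (1.1).

## 5. Explicit Forms and Numerical Values

**Corollary 2.** (Closed forms) *Let $\rho$ be fixed and $\kappa$ bounded away from zero.*

(a) *If $\nu\to0$, then $\Phi(\kappa,\nu)\sim R/(1-\rho)$, where*

$$R=\frac{\rho+\kappa-\sqrt{(\rho+\kappa)^2-4\kappa\rho^2}}{2\kappa}.$$

(b) *If $\kappa\to\infty$, then, uniformly in $\nu$,*

$$\Phi(\kappa,\nu)\sim\frac{\rho^2}{\kappa+\nu}+\frac{\rho^4}{\kappa\{\nu+\rho(1-\rho)\}}.$$

The number $R$ is the limiting out-of-sample explained variance of optimally tuned ridge regression of one covariate on $w$ (see Dicker (2016)). It tends to $\rho$ as $\kappa\to0$, and behaves like $\rho^2/\kappa$ as $\kappa\to\infty$. With ample non-validation data, the information for selection is therefore multiplied by

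$$\frac{\sigma^2\mathcal I^*}n\sim1+\frac{\sigma^2}{b^2}\cdot\frac R{1-\rho}. \tag{5.1}$$

Table 1 evaluates this formula; it is not a simulation. For comparison, take fixed dimensions, $\beta^0=0$ and $N=\infty$ in (2.1). The Chen–Chen variance is then $\sigma^2U/n$, a gain of $1/(1-\rho)=5$ at the reliability used in the table. The larger gains come from exploiting nondifferential error.

Table 1. The gain (5.1) for $\rho=0.8$ and $\sigma^2/b^2=100$.

| $q/n$ | 0.5 | 1 | 10 | 100 |
|---|---|---|---|---|
| $R$ | 0.660 | 0.488 | 0.063 | 0.0064 |
| Gain | 331 | 245 | 32 | 4.2 |

## 6. Conclusion

With nondifferential surrogates, model selection does not require an accurate calibration model. Under (C1)–(C3), and when $q\gtrsim s\log p$, its difficulty is governed by (1.1). In the Gaussian setting of Theorem 3, the boundary between success and failure is $a^*$.

The exact constant is not established for strongly correlated covariates, unequal reliabilities, or an unknown surrogate covariance. Our tuning uses $s$, $b$, $\sigma$ and $K$, and also $\rho$ and $\mu$ in Section 3.2. Data-driven tuning and non-random validation are not treated.

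## Appendix: Proofs

Write $L=\log p$. We use Bernstein's inequality (Vershynin (2018), Lemma 2.7.7 and Theorem 2.8.1) in the following form. Consider the average of $m$ independent copies of a product of two variables, each with sub-Gaussian norm at most one. For $1\le r\le m$, it lies within $C\sqrt{r/m}$ of its mean with probability at least $1-2e^{-r}$. For bilinear forms, taking $r=CsL$ and a union bound over nets makes this uniform over sparse unit vectors.

### Proof of Theorem 1

*Preliminaries.* Put $\omega=\mathcal I^{-1/2}$. In the first case of Section 3.1, condition on $V_0$ and put $J=\hat B'B$ and $J_0=B'B$. Here $N\ge n$ and $h\sigma^2/N\le2\omega^2$. In the second case, put $J=J_0=E(xx')$ and redefine $h=1$.

In both cases $E(zx')=J$, $E\hat c=J\beta^0$ and $b^2h/n\le2\omega^2$. The hypothesis of (b) implies that of (a), because $sa^2\le b^2$. Either hypothesis makes $hsL/n$ as small a constant as we please.

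By (C2), the sparse eigenvalues of $J_0$ lie in an interval $[c_0,C_0]$ that depends only on $K$. For $E(xx')$ this uses $\|Bv\|^2\le CE(x'v)^2$. Set $\eta=1/C_0$, and choose $\chi<1<\ell$ with $\chi/\ell=1-c_0/(2C_0)$. Put

$$\Lambda=\frac3{1-\chi},\qquad K_0=8\Lambda^2+2.$$

In the first case, let $W_0,X_0$ be the data matrices of $V_0$. With probability at least $1-C/p$, net arguments give $\|W_0\|\le C(\sqrt n+\sqrt q)$, and $\|X_0v\|\le C\sqrt n\|v\|$ for all sparse $v$. Since $\hat B=4W_0'X_0/n$, it follows that $\|z'v\|_{\psi_2}\le C\sqrt h\|v\|$. Also $v_1'Jv_2$ is an average of $(x'v_1)(w'Bv_2)$, so $\|J-J_0\|_*\le C\sqrt{sL/n}$.

Hence, in both cases, for fixed sparse unit vectors and a set $S\subset V\setminus V_0$ of size $m$,

$$|v_1'(J_S-J)v_2|\le C\sqrt{hr/m},\qquad |v_1'(\hat c-J\beta^0)|\le C\omega\sqrt r. \tag{A.1}$$

Each bound holds with probability at least $1-2e^{-r}$, for $1\le r\le m\le n/4$. In particular, with probability at least $1-C/p$, both $I-\eta J$ and $I-\eta J_{V_1}$ have $\|\cdot\|_*$ at most $\chi/\ell$.

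Call a vector *admissible* if it has at most $4\Lambda^2s$ nonzero entries outside $\mathcal A$. Let $P$ be the coordinate projection onto $\mathcal A$.

**Lemma 1.** *Let $\lambda>0$ and $\|H\|_*\le\chi/\ell$. Suppose that $|v_j|\le\lambda/2$ outside $\mathcal A$, and that $\Delta$ is admissible with $\|\Delta\|\le\Lambda\sqrt s\lambda$. Then $\tau_\lambda(v+H\Delta)$ is admissible, and $\|\tau_\lambda(v+H\Delta)-\tau_\lambda(v)\|\le\chi\|\Delta\|$.*

*Proof.* A surviving coordinate outside $\mathcal A$ has $|(H\Delta)_j|>\lambda/2$. If there were $\lfloor4\Lambda^2s\rfloor+1$ of them, the restriction of $H\Delta$ to them would have norm above $\Lambda\sqrt s\lambda\ge\|\Delta\|$. This contradicts $\|H\|_*<1$. Both thresholded vectors and $\Delta$ are thus supported in a common set of size at most $K_0s$. The bound follows because $\tau_\lambda$ is $\ell$-Lipschitz. ∎

*Step 1.* Let $\xi=\eta(\hat c-J_{V_1}\beta^0)$. By (A.1), with probability at least $1-C/p$,

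$$\|\xi\|_\infty\le\lambda/2,\qquad \|P\xi\|\le C\omega\sqrt{s+L}.$$

The vector being thresholded is $\beta^0+\xi+(I-\eta J_{V_1})(\beta_t-\beta^0)$. Thresholding moves each coordinate by at most $\lambda_t$, so $\|\tau_{\lambda_t}(\beta^0+\xi)-\beta^0\|\le1.5\sqrt s\lambda_t$. By Lemma 1 and induction, all iterates are admissible and

$$\|\beta_{t+1}-\beta^0\|\le(\chi\Lambda+1.5)\sqrt s\lambda_t\le\Lambda\sqrt s\lambda_{t+1}.$$

This proves (a).

Under (b) we may assume $a\ge\{1+\ell/(\ell-1)\}\lambda$. Then

$$\tau_\lambda(\beta^0+v)=\beta^0+Pv\quad\text{whenever }\|v\|_\infty\le\lambda. \tag{A.2}$$

Once $\lambda_t=\lambda$, Lemma 1 gives $\|\beta_{t+1}-\beta^0\|\le\chi\|\beta_t-\beta^0\|+\|P\xi\|$. Since $b^2\mathcal I\ge L/c$, the prescribed number of iterations yields

$$\|\bar\beta-\beta^0\|\le C\omega\sqrt{s+L},\qquad \|\bar\beta\|\le2b. \tag{A.3}$$

*Step 2.* Let $H=I-\eta J$. The vector being thresholded is now $\beta^0+H(\beta_t-\beta^0)+\xi_t$, where

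$$\xi_t=\eta\{\hat c-J\beta^0-(J_{V_2}-J)\bar\beta-(J_{V_{3,t}}-J)(\beta_t-\bar\beta)\}.$$

Let $R_0=C_1\omega\sqrt{s+L}$, and let $m$ be the batch size. Because $(s+L)\log s\le2sL$, we may assume that $m\ge C(s+L)$ and $R_0\sqrt{h/m}\le\omega$.

The fold $V_2$ is independent of $\bar\beta$, and each batch is independent of the preceding iterates. By (A.1), the following therefore holds with probability at least $1-C/p$. At every $t$ for which $\beta_t$ is admissible and $\|\beta_t-\bar\beta\|\le R_0$,

$$\|P\xi_t\|\le C_2\omega\sqrt{s+L},\qquad |v'\xi_t|\le C_2\omega\sqrt L\,\|v\|, \tag{A.4}$$

for all rows $v$ of the matrices $(HP)^k$, $0\le k<t_2$. These rows are sparse and have norm at most $\chi^k$. The constant $C_2$ depends neither on $C_1$ nor on the constant in $\lambda$.

Define $e_0=0$, $e_{t+1}=P(He_t+\xi_t)$ and $\Delta_t=\beta_t-\beta^0-e_t$. We show by induction that $\beta_t$ is admissible, $\|\beta_t-\bar\beta\|\le R_0$, and $\|\Delta_t\|\le\chi^t\|\Delta_0\|$. Suppose this holds up to $t$. If the constant in $\lambda$ is large enough, (A.4) gives

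$$\|He_t+\xi_t\|_\infty=\Big\|\sum_{k=0}^t(HP)^k\xi_{t-k}\Big\|_\infty\le\frac\lambda2,\qquad \|e_{t+1}\|\le\frac{C_2\omega\sqrt{s+L}}{1-\chi}.$$

Apply Lemma 1 with $v=\beta^0+He_t+\xi_t$, and use (A.2). Then $\beta_{t+1}$ is admissible and $\|\Delta_{t+1}\|\le\chi\|\Delta_t\|$. By (A.3), $\|\beta_{t+1}-\bar\beta\|\le2\|\Delta_0\|+\|e_{t+1}\|\le R_0$ for a suitable $C_1$. This closes the induction.

At the last iteration, $\|H\Delta_t\|_\infty\le\chi^t\Lambda\sqrt s\lambda\le\lambda/2$. The vector being thresholded is then within $\lambda$ of $\beta^0$ in every coordinate, and (A.2) proves (b). ∎

### A prior for the lower bounds

From now on, rescale the responses so that $b=1$ and $\sigma\ge1$.

Write $s=s_0+s_1$. Let $e$ be the unit vector that is constant and positive on the first $s_0$ coordinates and zero elsewhere. For a set $T$ of $s_1$ other coordinates, define $e_T$ in the same way. Put $\alpha=a\sqrt{s_1}$ and $\bar\alpha=\sqrt{1-\alpha^2}$, and let

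$$\beta_T=\bar\alpha e+\alpha e_T,\qquad \beta_T^\perp=\bar\alpha e_T-\alpha e,\qquad S_T=\frac\alpha{\bar\alpha}\big(\beta_T\beta_T^{\perp\prime}+\beta_T^\perp\beta_T'\big).$$

Since $sa^2\le1$, the vector $\beta_T$ satisfies (C3). Moreover,

$$\|S_T\|=\alpha/\bar\alpha,\qquad \beta_T'S_T\beta_T=0,\qquad (I-S_T)\beta_T=e/\bar\alpha. \tag{A.5}$$

For numbers $(\zeta,\theta)$ chosen below, set

$$M_T=\rho(I-\theta S_T),\qquad U_T=(1-\rho)I+\{\zeta-\theta(1-\rho)\}S_T .$$

Draw $T$ uniformly. Draw the rows of $B$ independently from $N(0,M_T/q)$. Generate the data from (2.1) with $U=U_T$ and $\beta^0=\beta_T$. If $q\ge CsL$, Bernstein's inequality gives

$$\|B'B-M_T\|_*\le C\sqrt{sL/q} \tag{A.6}$$

with probability at least $1-1/p$.

Let $\bar W$ be the non-validation design. Its responses are $\bar WB\beta_T$ plus independent $N(0,\sigma^2+1-\rho)$ errors. We replace these data by

$$g=\sqrt qB\beta_T+N(0,\nu'I_q),\qquad \nu'=\frac{q\sigma^2}{(\sqrt N+2\sqrt q)^2}.$$

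Except with probability $e^{-q/2}$, we have $\|\bar W\|\le\sqrt N+2\sqrt q$. On that event, the responses can be simulated by adding independent Gaussian noise to $\bar Wg/\sqrt q$. It therefore suffices to bound the Bayes error given $(W,X,\mathbf y,g)$, where $W$ now has all $n$ validated rows.

Condition on $W$, and let $d_l$ be the eigenvalues of $WW'/q$. Rotate $(X,\mathbf y)$ by the left singular vectors of $W$, and $g$ by the right singular vectors. This gives independent centered Gaussian vectors $(x_l,g_l,y_l)$, $l\le n$. With $D_l=1-\rho+\rho d_l$, they satisfy

$$\begin{gathered}\mathrm{Cov}(x_l)=U_T+d_lM_T=D_lI+(\zeta-\theta D_l)S_T,\qquad \mathrm{Var}(g_l)=\rho+\nu',\\ \mathrm{Cov}(x_l,g_l)=\rho\sqrt{d_l}\,\{(1-\theta)\beta_T+\theta e/\bar\alpha\},\qquad y_l=x_l'\beta_T+\epsilon_l .\end{gathered} \tag{A.7}$$

When $d_l=0$, we take $g_l$ to be an independent dummy variable. Any remaining coordinates of $g$ are independent of these vectors, and their law does not depend on $T$.

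### Proof of Theorem 2

Take $\rho=1/2$ and $s_1=1$, so that $T=\{j\}$. Take $(\zeta,\theta)$ equal to $(0,0)$ or $(1,1)$. Then $M_T+U_T=I$ and $\|S_T\|\le1/\sqrt2$, so both matrices have eigenvalues in $[0.14,0.86]$. By (A.6), the distribution lies in $\mathcal P(a)$ with probability at least $1-1/p$.

We bound the Kullback–Leibler divergence between two sets $T$ and $T'$, averaged over $W$. The responses $\mathbf y$ contribute $na^2/\sigma^2$. It remains to treat $(x_l,g_l)$.

*The choice $(0,0)$.* The law of $x_l$ does not depend on $T$. Given $x_l$, the variable $g_l$ has mean $\rho\sqrt{d_l}\,x_l'\beta_T/D_l$. Its conditional variance is free of $T$ and is at least $\nu'$. The contribution is at most

$$\frac{a^2}{2\nu'}E\sum_l\frac{d_l}{1+d_l}\le\frac{a^2\min(n,q)}{2\nu'}\le\frac{Ca^2}{\sigma^2}\Big(n+\frac Nh\Big).$$

*The choice $(1,1)$.* By (A.7), neither the law of $g_l$ nor $E(x_l\mid g_l)$ depends on $T$. The conditional covariance of $x_l$ is

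$$Q_T=U_T+d_l\Big(M_T-\frac{M_T\beta_T\beta_T'M_T}{\rho+\nu'}\Big).$$

Since $M_T\beta_T$ is free of $T$, we have $Q_T-Q_{T'}=(1-d_l)(S_T-S_{T'})/2$.

We have $U_T\succeq M_T/7$, and $v=M_T^{1/2}\beta_T/\sqrt\rho$ is a unit vector. Thus $7M_T^{-1/2}Q_TM_T^{-1/2}\succeq I+d_l(I-vv')$, and so

$$Q_T^{-1}\preceq C\{\beta_T\beta_T'+I/(1+d_l)\}.$$

By (A.5), $\beta_T'S_T\beta_{T'}=\beta_T'\beta_{T'}-1$, which is symmetric in $T$ and $T'$. Hence $\beta_T'(S_T-S_{T'})\beta_{T'}=0$. The symmetrized divergence for index $l$ is therefore

$$\tfrac12\mathrm{tr}\{Q_T^{-1}(Q_T-Q_{T'})Q_{T'}^{-1}(Q_T-Q_{T'})\}\le Ca^2\frac{(1-d_l)^2}{1+d_l}.$$

Now $E\sum_l(1-d_l)^2=n(n+1)/q$ and $E\sum_l(1+d_l)=2n$. The total contribution is at most $Ca^2n/h$.

The better of the two choices gives a divergence of at most $Ca^2\mathcal I$. By Fano's inequality, the minimax error probability is at least

$$1-\frac{Ca^2\mathcal I+\log2}{\log(p-s+1)}-\frac1p-e^{-q/2}.$$

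This is at least $1/2$ under the stated conditions. ∎

### Proof of Theorem 3

Constants may now depend on $\rho$ and on the lower bound for $\kappa$. Taking $(\zeta,\theta)=(0,0)$ and $(1,1)$ shows that $\Phi\le C\min(1/\nu,1/\kappa)$. Hence $\mathcal I^*\le C\mathcal I\le Cn$, and so $L=o(n)$.

For an eigenvalue $d_l$, define

$$\Gamma_l=\begin{pmatrix}D_l&\rho\sqrt{d_l}&0\\ \rho\sqrt{d_l}&\rho+\nu&0\\0&0&\sigma^2\end{pmatrix},\qquad f_l=\begin{pmatrix}\zeta-\theta D_l\\ \rho(1-\theta)\sqrt{d_l}\\ D_l\end{pmatrix}.$$

The Schur complement of $D_l$ in the upper block is $\nu+\rho(1-\rho)/D_l$. This gives

$$\iota_l:=\frac{f_l'\Gamma_l^{-1}f_l}{D_l}=\varphi(d_l;\zeta,\theta)+\frac{D_l}{\sigma^2}. \tag{A.8}$$

At $\nu=0$ the upper block has determinant $\rho(1-\rho)$. For bounded $d_l$, the matrix $\Gamma_l$ thus lies between two constant multiples of $\mathrm{diag}(1,1+\nu,\sigma^2)$.

**Lemma 2.** *Let $W$ have $m\sim n$ rows. With probability tending to one, $\max_ld_l\le C$ and, uniformly in $(\zeta,\theta)$,*

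$$\frac1m\sum_l\varphi(d_l;\zeta,\theta)=\{1+o(1)\}\int\varphi\,dF_\kappa,\qquad \max_l\varphi(d_l;\zeta,\theta)\le C\int\varphi\,dF_\kappa .$$

*The minimizer of $\int\varphi\,dF_\kappa$ is bounded.*

*Proof.* Write $\varphi=\Omega_1(d)(\zeta-\theta D)^2+\Omega_2(d)(D-\zeta)^2/(1+\nu)$, where

$$\Omega_1=D^{-2},\qquad \Omega_2=\frac{(1+\nu)\rho^2d}{D^2\{\nu D+\rho(1-\rho)\}}.$$

It suffices to prove the two bounds for $\Omega_i$ times the square of an arbitrary affine function of $d$. Pass to a subsequence along which $\kappa$ and $\nu$ have limits, possibly infinite. The usual bounds on Gaussian singular values give $\max_l|d_l-1|\le C/\sqrt\kappa$ with probability tending to one.

Suppose $\kappa$ has a finite limit. By the Marchenko–Pastur theorem, the $\Omega_i$-weighted Gram matrices of $(1,d)$ under the empirical law and under $F_\kappa$ have the same positive definite limit.

Suppose $\kappa\to\infty$. Each $\Omega_i$ tends uniformly to a positive constant on both supports. The Gram matrix of $(1,\sqrt\kappa(d-1))$ is the identity under $F_\kappa$. Under the empirical law it tends to the identity. Indeed, $m^{-1}\mathrm{tr}(G-I)$ has mean zero and variance $2/(mq)$, while $m^{-1}\|G-I\|_F^2$ has mean $(m+1)/q$ and variance $O(q^{-2})$.

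In either case the weights and the basis functions are bounded, and both assertions follow.

Finally, the minimizer has $\theta=\zeta\int D^{-1}dF_\kappa$ and

$$0\le\zeta=\frac{\int\Omega_2D\,dF_\kappa}{(1+\nu)\mathrm{Var}_{F_\kappa}(1/D)+\int\Omega_2\,dF_\kappa}\le\max D.\qquad∎$$

For the empirical minimizer and for the population minimizer alike, we conclude that with probability tending to one,

$$\sum_l\iota_l\sim\mathcal I^*,\qquad \max_l\iota_l\le C\mathcal I^*/n. \tag{A.9}$$

**Proof of (a).** Put $\delta=\beta^0-\bar\beta$ and $M=B'B$. For the pilot sample, the quantity (1.1) is at least $\pi^2\mathcal I$. By Theorem 1(a), with probability tending to one, $\bar\beta$ is admissible and

$$\|\delta\|\le\frac C\pi\sqrt{sL/\mathcal I^*}=o(1),\qquad \mu\|\delta\|=o\big(\sqrt{L/\mathcal I^*}\big). \tag{A.10}$$

Condition on such a pilot.

*Randomizing the calibration matrix.* The estimator (3.2) depends on the remaining surrogates only through $G$ and $W\hat\gamma$. Both are unchanged when all these surrogates are rotated together. We may therefore replace $B$ by $OB$, with $O$ uniform on $SO(q)$ and independent of the designs. We then condition on $W$ and $\bar W$. We may assume the conclusions of Lemma 2, together with (A.9) and $\bar W'\bar W\succeq\{1-o(1)\}NI$.

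Let $\Xi$ collect the entries of $\sqrt qO$ and the standard normal variables that generate all the errors. It is centered, with identity covariance. It satisfies a logarithmic Sobolev inequality with an absolute constant, by Meckes (2019, Theorem 5.16) and tensorization. Hence each of the following holds with probability at least $1-2e^{-r}$.

1. A given 1-Lipschitz function of $\Xi$ is within $C\sqrt r$ of its mean.
2. For a given matrix $Q$, $|\Xi'Q\Xi-\mathrm{tr}\,Q|\le C(\|Q\|_F\sqrt r+\|Q\|r)$.

The second property follows from the first by Adamczak (2015, Theorem 2.3).

Let $p_l$ be orthonormal eigenvectors of $G$. Write $W'p_l=\sqrt{qd_l}\,v_l$, with $v_l=0$ if $d_l=0$. Put

$$x_l=X'p_l,\qquad Z_l=\big(x_l'\bar\beta,\ \sqrt q\,v_l'\hat\gamma,\ p_l'(\mathbf y-X\bar\beta)\big)'.$$

These are linear functions of $\Xi$. The calculation behind (A.8) also gives

$$\hat{\mathcal I}(\check\beta_j-\bar\beta_j)=\sum_l\frac{x_{lj}\,f_l'\Gamma_l^{-1}Z_l}{D_l},\qquad \hat{\mathcal I}=\sum_l\iota_l. \tag{A.11}$$

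*The mean.* We have

$$E(x_{lj}Z_l)=(M\bar\beta)_j\begin{pmatrix}d_l\\ \sqrt{d_l}\\0\end{pmatrix}+(U\bar\beta)_j\begin{pmatrix}1\\0\\0\end{pmatrix}+\begin{pmatrix}0\\ \sqrt{d_l}(M\delta)_j\\ \{(U+d_lM)\delta\}_j\end{pmatrix}.$$

Consider the inner product on sequences of vectors with weight matrices $\Gamma_l^{-1}/D_l$. The normal equations for $(\zeta,\theta)$ say that $(f_l)$ is orthogonal to $(1,0,0)'$ and to $(D_l,\rho\sqrt{d_l},0)'$. The first two terms above lie in the span of these sequences, so they contribute nothing.

The sequence $f_l-(0,\rho\sqrt{d_l},D_l)'$ lies in the same span. The mean of (A.11) is therefore

$$\frac{(M\delta)_j}\rho\sum_l\varphi(d_l;\zeta,\theta)+\frac1{\sigma^2}\sum_l\{(U+d_lM)\delta\}_j=\hat{\mathcal I}\{\delta_j+O(\mu\|\delta\|)\}. \tag{A.12}$$

*The fluctuation.* Fix $j$, and let $B_j$ be the $j$th column of $B$. Form $Z^\perp$ from $Z=(Z_l)$ by three changes.

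- Delete the terms $OB\delta$ and $X\delta$ from the second and third components.
- Replace $B\bar\beta$ by its component orthogonal to $B_j$.
- Replace each validated residual $u'\bar\beta$ by its component independent of $u_j$.

The noise in the second components has covariance at most $\{1+o(1)\}(\nu+q/N)I$. With $\Gamma=\mathrm{diag}(\Gamma_l)$, it follows that

$$\mathrm{Cov}(Z^\perp)\preceq\{1+o(1)\}\Gamma,\qquad \mathrm{Cov}(Z-Z^\perp)\preceq C(|\beta^0_j|+\mu+\|\delta\|)^2\,\Gamma.$$

Also, $(x_{lj})_l$ has covariance at most $\{1+o(1)\}\mathrm{diag}(D_l)$.

The part of (A.11) that involves $Z-Z^\perp$ is a quadratic form in $\Xi$. By (A.9), its matrix has Frobenius norm at most $C(|\beta_j^0|+\mu+\|\delta\|)\sqrt{\mathcal I^*}$, and its operator norm obeys the same bound divided by $\sqrt n$. By property 2 and $L=o(n)$, it deviates from its mean by at most $C\{|\beta_j^0|+o(1)\}\sqrt{\mathcal I^*L}$, except with probability $2p^{-2}$.

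For the other part, condition on the variables that make up $Z^\perp$. Then $OB_j$ is uniform on a sphere of radius $\|B_j\|$ in a subspace of dimension at least $q-1$. It is therefore sub-Gaussian with variance proxy $M_{jj}/(q-1)$. The residuals $u_j$ remain independent Gaussian variables. This part is thus conditionally centered and sub-Gaussian, with variance proxy

$$\{1+o(1)\}\sum_l(f_l'\Gamma_l^{-1}Z_l^\perp)^2/D_l .$$

The sum has mean at most $\{1+o(1)\}\mathcal I^*$. Its square root is a $C\sqrt{\mathcal I^*/n}$-Lipschitz function of $\Xi$. By property 1, the sum is at most $\{1+o(1)\}\mathcal I^*$, except with probability $2p^{-2}$.

Combine these bounds with (A.10), (A.12) and $L/\mathcal I^*\to0$. Uniformly in $j$ and over the class, with probability at least $1-2e^{-r}-4p^{-2}$,

$$|\check\beta_j-\beta^0_j|\le\{1+o(1)\}\sqrt{2r/\mathcal I^*}+o\big(\sqrt{L/\mathcal I^*}\big)+o(|\beta_j^0|).$$

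Take $\sqrt r=(1+\varepsilon/4)\sqrt L$ for $j\notin\mathcal A$, and $\sqrt r=\sqrt{\log s}+\varepsilon\sqrt L/4$ for $j\in\mathcal A$. The failure probabilities sum to $o(1)$. In units of $\sqrt{2L/\mathcal I^*}$, every inactive $|\check\beta_j|$ is at most $1+\varepsilon/4+o(1)$, and every active one is at least $1+3\varepsilon/4-o(1)$. ∎

**Proof of (b).** The class grows as $a$ decreases, so take $a=(1-\varepsilon)a^*$. Use the prior above with $s_0=1$, and with the minimizer $(\zeta,\theta)$ of $\int\varphi\,dF_\kappa$.

Here $\alpha=o(\mu)$ and $sL/q=o(\mu^2)$. By (A.6), the distribution lies in $\mathcal G(a)$ with probability tending to one. Also $\nu'\sim\nu$, so (A.9) remains true when $\Gamma_l$ and $\iota_l$ are defined with $\nu'$. Condition on a $W$ for which it holds and $\max_ld_l\le C$.

The Bayes rule maximizes the likelihood of $T$. We show that, with probability tending to one, exchanging one element of the true $T$ increases the likelihood.

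*The likelihood.* Put $Z_l=(x_l'e,\ g_l,\ y_l-\bar\alpha x_l'e)'$ and $x_{lT}=x_l'e_T$. We have

$$e'S_Te=-2\alpha^2,\qquad e_T'S_Te_T=2\alpha^2,\qquad e'S_Te_T=\alpha\{1+O(\alpha^2)\}.$$

By (A.7), the law of $(x_{lT},Z_l)$ under $T$ is the same for every $T$, and $\mathrm{Cov}(Z_l)=\Gamma_l+O(\alpha^2)$. Each entry of $\mathrm{Cov}(Z_l,x_{lT})$ is $1+O(\alpha^2)$ times the corresponding entry of $\alpha f_l$.

Write the conditional law of $x_{lT}$ given $Z_l$ as $N\{m_l,D_l(1-k_l)\}$. Using (A.8), $|\zeta/D_l-\theta|\le\sqrt{\iota_l}$ and $\iota_l\le C$, we obtain

$$\mathrm{Var}(m_l)=\alpha^2D_l\iota_l\{1+O(\alpha^2)\},\qquad |\mathrm{Var}(x_{lT})-D_l|+|k_l|\le C\alpha^2\sqrt{\iota_l}. \tag{A.13}$$

The components of $x_l$ orthogonal to $e$ and $e_T$ are independent $N(0,D_l)$ variables, independent of $(x_{lT},Z_l)$. Up to a term free of $T$, the log-likelihood is therefore

$$\sum_l\frac{x_{lT}m_l-k_lx_{lT}^2/2}{D_l(1-k_l)} .$$

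*An exchange.* Replace $i\in T$ by an inactive $j$. This adds $(x_{lj}-x_{li})/\sqrt{s_1}$ to $x_{lT}$. Put

$$\phi_l=\frac{m_l-k_lx_{lT}}{\sqrt{s_1}\,D_l(1-k_l)},\qquad x^\circ_{li}=x_{li}-\frac{x_{lT}}{\sqrt{s_1}}.$$

The log-likelihood changes by

$$\sum_lx_{lj}\phi_l-\sum_lx^\circ_{li}\phi_l-R_{ij}, \tag{A.14}$$

where

$$R_{ij}=\sum_l\frac{x_{lT}(m_l-k_lx_{lT})+k_l(x_{lj}-x_{li})^2/2}{s_1D_l(1-k_l)}.$$

We have $\mathrm{Var}(x_{lj}-x_{li})=2D_l+\{\mathrm{Var}(x_{lT})-D_l\}/s_1$. By (A.13), the numerator in $R_{ij}$ has mean $\mathrm{Var}(m_l)+O(\alpha^4\iota_l)$. Hence $ER_{ij}\sim a^2\mathcal I^*$, which is of order $L$.

The first part of $R_{ij}$ does not depend on $(i,j)$, and has variance $O(L)$. The second part is a weighted sum of independent chi-squared variables. Its weights are $O(a^2)$, and their squares sum to $O(a^2L)$. By Bernstein's inequality, its deviations from the mean are $O_p(aL)=o_p(L)$, uniformly over all pairs. Thus $R_{ij}=a^2\mathcal I^*+o_p(L)$ uniformly.

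Let $\mathcal V=\sum_lD_l\phi_l^2$. Its terms are independent squares of Gaussian variables, with means $a^2\iota_l\{1+O(\alpha)\}$. By (A.9), $\mathcal V/(a^2\mathcal I^*)\to1$ in probability.

Condition on all $(x_{lT},Z_l)$. The $p-s$ sums $\sum_lx_{lj}\phi_l$ are independent $N(0,\mathcal V)$ variables. The $s_1$ sums $\sum_lx_{li}^\circ\phi_l$ are distributed as independent $N(0,\mathcal V)$ variables minus their average. The maximum of (A.14) over $(i,j)$ is therefore

$$a\sqrt{\mathcal I^*}\big(\sqrt{2L}+\sqrt{2\log s}\big)-a^2\mathcal I^*+o_p(L)=\varepsilon(1-\varepsilon)\big(\sqrt{2L}+\sqrt{2\log s}\big)^2+o_p(L).$$

This is positive with probability tending to one. The Bayes error tends to one, and hence so does the minimax error. ∎

### Proof of Corollary 2

(a) Since $D$ is bounded, $\Phi(\kappa,\nu)\sim\Phi(\kappa,0)$. Let $m=\int D^{-1}dF_\kappa$. Use $\rho d=D-(1-\rho)$ and minimize over $\theta$. The objective at $\nu=0$ becomes

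$$\frac{\rho+\{1-(1-\rho)m\}(m\zeta^2-2\zeta)}{1-\rho}.$$

Its minimum is $(1-1/m)/(1-\rho)$. The Marchenko–Pastur equation reads $1/m=1-\rho+\rho/(1+\rho m/\kappa)$. Hence $R=1-1/m$ solves

$$\kappa R^2-(\rho+\kappa)R+\rho^2=0.$$

The two roots lie on opposite sides of 1, so $R$ is the smaller one.

(b) Here $D\to1$ uniformly on the support, and $D$ has mean 1 and variance $\rho^2/\kappa$. After minimizing over $\theta$, the objective is $1+o(1)$ times

$$\frac{\rho^2\zeta^2}\kappa+\frac{\rho^2\{(1-\zeta)^2+\rho^2/\kappa\}}{\nu+\rho(1-\rho)},$$

uniformly in $\zeta$ and $\nu$. Minimizing over $\zeta$ gives the result. ∎
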